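\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{The cost of the pseudo-likelihood for planar random flights
in a non-homogeneous medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stationary planar random flight with known speed is observed without error at
$n+1$ times, with bounded mesh $\Delta$ and horizon $T=n\Delta$. For a constant
turning rate, De Gregorio (2007) proposed to treat the observed transitions as
independent. We determine how far this method extends when the rate is a periodic
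function of the position, bounded above and away from zero.

Below the scale $\Delta$ the method loses exactly half a derivative, while the
sampled trajectory loses none. For H\"older rates of order $\beta>1/2$, the minimax
quadratic risk has order $T^{-2\beta/(2\beta+2)}$ for the trajectory and
$T^{-2\beta/(2\beta+2)}+n^{-2\beta/(2\beta+3)}$ for independent transitions.

The loss appears even with one unknown parameter. For the position of a straight
edge between two known media, and $\Delta$ fixed, the pseudo-maximum likelihood
estimator computed on the true flight has error of order $(n\log n)^{-1/2}$ and no
smaller. The optimal order for the same data is $n^{-1}$.
\end{abstract}

\section{Introduction}

A planar random flight moves with constant speed and takes a new, uniformly
distributed direction at the events of a point process with rate $\lambda$. For
constant $\lambda$ the law of its position is explicit (Stadje (1987), Kolesnik and
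Orsingher (2005)). In biological applications $\lambda$ often depends on the
position, and describes the response of an organism to its habitat (Othmer et al.
(1988)).

Suppose that only the positions at the times $i\Delta$, $i=0,\dots,n$, are recorded.
They do not form a Markov chain. De Gregorio (2007) multiplies the laws of the
single transitions as if they were independent, and maximizes the resulting
pseudo-likelihood over constant rates. He considers two schemes:

1) $\Delta\to0$ and $T=n\Delta\to\infty$;

2) $n\to\infty$ with $\Delta$ fixed.

\noindent
In the first he obtains efficiency, with no condition on how fast $\Delta$
decreases. In the second his results concern an auxiliary experiment, in which the
transitions really are independent.

Our aim is to find the limits of this method. For a constant rate the
$\sqrt T$-rate is already that of continuous observation, so only constants can be
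improved. We show that this is no longer so when $\lambda$ varies in space. We assume
throughout that the speed is known, $\lambda$ is periodic and lies between two
positive constants, the flight is stationary, the positions are exact and $\Delta$ is
bounded. We obtain the following minimax orders of error.

\begin{center}
\begin{tabular}{l|c|c}
 & trajectory & independent transitions\\ \hline
$\beta$-H\"older rate, $\beta>\frac12$, in $L^2$
 & $T^{-\frac{\beta}{2\beta+2}}$
 & $T^{-\frac{\beta}{2\beta+2}}+n^{-\frac{\beta}{2\beta+3}}$\\[2mm]
position of a straight edge & $T^{-1}$ & $\{n\log(1+n\Delta^2)\}^{-1/2}$
\end{tabular}
\end{center}

Thus in scheme 1) independence preserves the optimal order if and only if
$\Delta=O(T^{-1/(2\beta+2)})$ in the first problem, and $n\Delta^2=O(1)$ in the
second. In scheme 2) we also prove lower bounds on the true, dependent data: one
for every square integrable estimating function which is a sum over transitions,
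and one for the pseudo-maximum likelihood estimator of the edge.

The reason is geometric. Two consecutive positions place a single intermediate turn
somewhere on an ellipse, so a transition sees $\lambda$ only through averages along
curves. But if the neighbouring intervals contain no turn, they reveal the incoming
and outgoing lines, and hence the exact turning point. The pseudo-likelihood
ignores this.

Statistical work on such motions includes the asymptotic theory of Iacus and Yoshida
(2006) for the telegraph process and the Bayesian methods of Harrison and Baker
(2018) and Ceccarelli et al. (2025), all for rates constant in space. Rates varying in
space are recovered from population densities in Hellmuth et al. (2024) and Carrillo
et al. (2026). Nickl (2024) treats the analogous problem for diffusions, where
the product of the transition densities is the true likelihood. We know of no earlier
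minimax rates for either of the planar experiments above.

Several ideas are borrowed. Separating the paths with no turn, one turn and several
turns is the basic device of inverse transport theory, where the cost of averaging
over directions is well known; see Choulli and Stefanov (1996) and, closest to our
Theorem 3.1, Bal and Jollivet (2009). Those works concern deterministic measurements
made outside the medium. The exponent $\beta/(2\beta+3)$ is that of Radon inversion
(Korostelev and Tsybakov (1993)). The order $T^{-1}$ is that of a Poisson change point
(Kutoyants (1998)), and $(n\log n)^{-1/2}$ is that of the almost smooth families of
Ibragimov and Has'minskii (1981). Pairwise likelihoods are known to lose rate or
consistency under strong dependence (Cox and Reid (2004), Bachoc et al. (2019)). In
our example the data are geometrically mixing.

Section 2 describes the motion and collects three lemmas. Section 3 gives two-sided
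estimates of the Hellinger distance in both experiments. The minimax rates are
derived in Section 4. The last section studies the pseudo-likelihood on the true
flight.

\section{Planar random flights in a periodic medium: description and some lemmas}

Fix $0<a<b$ and $\Delta_0>0$, and let $0<\Delta\le\Delta_0$. Let $\Lambda$ be the set of
Borel functions from $\mathbb T=\mathbb R^2/\mathbb Z^2$ to $[a,b]$. The letters $c,C$
denote positive constants which may depend on $a,b,\Delta_0$ and on the smoothness
parameters. Before Section 5 they do not depend on $\Delta$. The symbol $\asymp$ denotes
two-sided bounds with such constants.

The particle has position $Z(t)\in\mathbb R^2$ and velocity $V(t)$ of length one. At
rate $\lambda(Z(t))$ the velocity is drawn afresh from the uniform law $\sigma$ on the
circle. The state $U(t)=(Z(t)\bmod\mathbb Z^2,V(t))$ is a Markov process. Free motion
and refreshment both preserve $m=dx\otimes\sigma$, so $m$ is invariant for every
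$\lambda$. We take $Z(0)\in[0,1)^2$ and $U(0)\sim m$. If $Y_1,\dots,Y_N$ are the turning
points up to time $t$, the law $\Pb_\lambda$ of the path has density
\begin{equation}\label{D}
D_\lambda=\prod_{j=1}^N\lambda(Y_j)\,\exp\Big\{t-\int_0^t\lambda(Z(s))ds\Big\}
\end{equation}
with respect to the law $\Pb_1$ of the flight with rate one.

Put $Z_i=Z(i\Delta)$ and $U_i=U(i\Delta)$. The \emph{trajectory} $(Z_0,\dots,Z_n)$ has law
$\Pb_\lambda^n$. Each \emph{transition}
\[
\zeta_i=(Z_{i-1}\bmod\mathbb Z^2,\;Z_i-Z_{i-1})
\]
has the same law $Q_\lambda$, with density
$q_\lambda=dQ_\lambda/dQ_1=\E_1[D_\lambda|\zeta_1]$, where $t=\Delta$ in \eqref{D}. The
pseudo-likelihood is
\begin{equation}\label{pl}
L_n(\lambda)=\prod_{i=1}^nq_\lambda(\zeta_i).
\end{equation}
It is the exact likelihood of the experiment $Q_\lambda^{\otimes n}$ of
\emph{independent transitions}.

For constant $\lambda$ the increment $\xi=Z_1-Z_0$ has mass $e^{-\lambda\Delta}$ on the
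circle $|\xi|=\Delta$. Inside the circle it has density
$\lambda e^{-\lambda(\Delta-\tau)}/(2\pi\tau)$, where $\tau=\sqrt{\Delta^2-|\xi|^2}$
(Stadje (1987)). In this case
$q_\lambda=\lambda^{\one\{\tau>0\}}e^{(1-\lambda)(\Delta-\tau)}$, and \eqref{pl} is De
Gregorio's function up to a factor free of $\lambda$.

Write $\rho(P,P')=\int\sqrt{dP\,dP'}$ for the affinity, $H^2=1-\rho$, and $\KL$ for the
Kullback--Leibler divergence. Since
$e^{-b\Delta}D_a\le D_\lambda\le e^{b\Delta}D_b$, we have $c\le q_\lambda\le C$ on
$\Lambda$. Therefore
\begin{equation}\label{equiv}
H^2(Q_\lambda,Q_{\lambda'})\asymp\KL(Q_\lambda,Q_{\lambda'})
\asymp\chi^2(Q_\lambda,Q_{\lambda'})\asymp\|q_\lambda-q_{\lambda'}\|^2_{L^2(Q_1)}.
\end{equation}

We call \emph{legs} the displacement vectors of the straight pieces of the path.

\begin{lemma}\label{ellipse}
Under $\Pb_1$, condition on $N=k\ge1$ turns in $[0,\Delta]$ and fix $j\le k$. Let the
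two legs adjacent to $Y_j$ start from $x\in\mathbb T$ and have total length $t$ and
sum $re$, with $|e|=1$ and $r=t\sqrt{1-u^2}$. Then
\begin{equation}\label{Y}
Y_j=x+\frac r2\,e+\frac t2\,(e\cos\varphi+u\,e^\perp\sin\varphi),
\end{equation}
where $x,e,u,\varphi$ are uniform on $\mathbb T$, the circle, $(0,1)$ and $(0,2\pi)$.
These four variables are independent of each other and of the collection formed by $t$
and the other legs. Moreover $\E_1[\Delta/t\,|\,N=k]=k$.
\end{lemma}

\pf The lengths of the $k+1$ legs are uniform on the simplex, and their directions
are independent and uniform. Given $t$ and the other legs, the two legs $w,w'$
therefore follow the measure $dw\,dw'/(|w||w'|)$ conditioned on $|w|+|w'|=t$. Put
$\xi=w+w'=re$ and use the elliptic coordinates
\[
w=\frac\xi2+\frac r2\,(e\cosh\eta\cos\varphi+e^\perp\sinh\eta\sin\varphi).
\]
For fixed $\xi$ we have $dw=|w||w'|\,d\eta\,d\varphi$ and $t=r\cosh\eta$. With
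$\tau=r\sinh\eta=tu$ it follows that
\[
\frac{dw\,dw'}{|w||w'|}=\frac{d\xi\,dt\,d\varphi}{\tau}
=2\pi\,dt\,d\tau\,\sigma(de)\,d\varphi .
\]
This gives the law of $(e,u,\varphi)$. The point $x$ is uniform and independent of all
the legs, because $Z(0)$ is. Finally, $t=\Delta$ for $k=1$, and $t/\Delta$ has the
Beta$(2,k-1)$ law for $k\ge2$. \epf

In particular, a flight of duration $t$ with exactly one turn has a displacement with
density $1/(2\pi t\tau)$. Comparing with Stadje's formula, we get
\begin{equation}\label{one}
\Pb_1(N=1|\zeta_1)=e^{-\tau}\one_{\{\tau>0\}}.
\end{equation}

\begin{lemma}\label{doeblin}
Let $\nu_t$ be the uniform law on the disc $|\xi|<t/2$. For each $t>0$ there is
$c_t>0$ such that, for all $\lambda\in\Lambda$ and all initial states, the law of
$(Z(t)-Z(0),V(t))$ dominates $c_t\,\nu_t\otimes\sigma$. For $t\ge2$ the law of $U(t)$
dominates $c\,m$, with $c$ independent of $t$.
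\end{lemma}

\pf Keep only the paths with three turns, the first before $t/8$ and the last after
$7t/8$. On these paths $D_\lambda$ is bounded below, so we may work under $\Pb_1$. Given
the first and last turning times, the displacement between them is independent of
the final direction. It has density at least $1/(2\pi t^2)$ on the disc of radius
$3t/4$. The two outer legs have total length at most $t/4$, and the first claim
follows. The unit disc covers $\mathbb T$, which gives the second claim for $t=2$.
Invariance of $m$ extends it to $t\ge2$. \epf

For a bounded function $f$ on $\mathbb T$ we define
\begin{equation}\label{norm}
\|f\|_{(\Delta)}^2=\sum_{\omega\in\mathbb Z^2}\frac{|\hat f(\omega)|^2}{1+\Delta|\omega|}.
\end{equation}
At frequencies below $1/\Delta$ this norm is equivalent to the $L^2$ norm $\|f\|_2$. At
higher frequencies it is weaker by half a derivative. We need two kinds of averages,
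along segments and along the ellipse \eqref{Y}:
\[
X_tf(x,v)=\int_0^tf(x+sv)\,ds,\qquad
F_l=\frac1{2\pi}\int_0^{2\pi}f(Y_j)e^{-il\varphi}d\varphi,\quad l\in\mathbb Z.
\]

\begin{lemma}\label{fourier}
\begin{itemize}
\item[i)] $\|X_\Delta f\|_{L^2(m)}\asymp\Delta\|f\|_{(\Delta)}$, and
$\|X_tf\|_{L^2(m)}\le C\Delta\|f\|_{(\Delta)}$ for $t\le2\Delta$.
\item[ii)] $\E_1[F_0^2\,|\,N=1]\ge c\|f\|_{(\Delta)}^2$, and for each $s>1/2$,
\[
\E_1\Big[\sum_l(1+|l|)^{-2s}|F_l|^2\,\Big|\,N=k\Big]\le C_s\,k\,\|f\|_{(\Delta)}^2.
\]
\item[iii)] If $f$ is the indicator of a strip $\{\theta\le x_1<\theta+\delta\}$, with
$\delta\le1$, then $\|X_tf\|_{L^4(m)}^4\le C\delta^2$ for $t\le\Delta$, and
$\E_1[F_0^4\,|\,N=k]\le Ck\delta^2/\Delta$.
\end{itemize}
\end{lemma}

\pf Both averages are convolutions in $x$, so Parseval's identity applies.

$i)$ The multiplier of $X_t$ has modulus
$t\,|\sin(\pi t\,\omega\cdot v)/(\pi t\,\omega\cdot v)|$. Its mean square over $v$ is of
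order $t^2/(1+t|\omega|)$, and this expression increases with $t$.

$ii)$ Let $\psi$ be the angle between $\omega$ and $e$. The multiplier of $F_l$ has
modulus $|J_l(R)|$, where $J_l$ is the Bessel function and
\[
R=\pi t|\omega|\,\Gamma,\qquad \Gamma=(\cos^2\psi+u^2\sin^2\psi)^{1/2}.
\]
We have $\sum_lJ_l(R)^2=1$, and van der Corput's lemma gives $J_l(R)^2\le C/(1+R)$ for
$|l|\le R/2$. Hence $\sum_l(1+|l|)^{-2s}J_l(R)^2\le C_s/(1+R)$. Since
$\Gamma^2\ge2u|\sin\psi\cos\psi|$, the variable $1/\Gamma$ is integrable. Thus, given $t$,
the mean of $1/(1+R)$ is at most
\[
\frac{C}{1+t|\omega|}\le\frac\Delta t\,\frac{C}{1+\Delta|\omega|}.
\]
Lemma \ref{ellipse} now gives the upper bound.

When $|\cos\psi|\le1/2$, the map $u\mapsto\Gamma$ is increasing and 1-Lipschitz, and its
range contains $(1/2,1)$. So $\Gamma$ has density at least $1/3$ on $(1/2,1)$. The
function $y\mapsto\int_{1/2}^1J_0(yz)^2dz$ is continuous and positive on $[0,\infty)$, and
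is asymptotic to $\log2/(\pi y)$. It is therefore at least $c/(1+y)$, which gives the
lower bound.

$iii)$ Only the frequencies $(p,0)$ occur, and $|\hat f(p,0)|\le\min(\delta,1/|p|)$. The
multipliers of $X_t/t$ and of $F_0$ are at most $C\{\gamma(1+|p|)\}^{-1/2}$, with
$\gamma=t|v_1|$ and $\gamma=t|e_1|$ respectively. By the Hausdorff--Young inequality, the
integral in $x$ of the fourth power of either average is at most
\[
C\gamma^{-2}\Big(\sum_p\min(\delta,1/|p|)^{4/3}(1+|p|)^{-2/3}\Big)^3\le C\delta^3/\gamma^2 .
\]
It is also at most $\delta$, by Jensen's inequality. Given $t$, we have
$\Pb(\gamma\le y)\le y/t$, so the mean of $\min(\delta,\delta^3/\gamma^2)$ is at most
$2\delta^2/t$. Both claims follow. \epf

\section{The information in the transitions and in the trajectory}

We first identify the metric seen by the pseudo-likelihood. The two rates need not
be close to each other.

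\begin{theorem}\label{pairs}
Let $\lambda,\lambda'\in\Lambda$. Assume either that $\lambda\ge\lambda'$, or that both
have $\alpha$-H\"older norm at most $M$, where $1/2<\alpha\le1$. Then, uniformly in
$\Delta\le\Delta_0$,
\[
H^2(Q_\lambda,Q_{\lambda'})\asymp\Delta\,\|\lambda-\lambda'\|_{(\Delta)}^2 .
\]
\end{theorem}

\pf Put $f=\lambda-\lambda'$. For $h\in[0,1]$ let $D=D_{\lambda'+hf}$, and let $D^{(j)}$ be
the same expression without the $j$-th factor of the product in \eqref{D}.
Differentiating in $h$, we obtain
\begin{equation}\label{exp}
q_\lambda-q_{\lambda'}=\int_0^1\E_1\Big[\sum_{j=1}^Nf(Y_j)D^{(j)}
-D\int_0^\Delta f(Z(s))ds\,\Big|\,\zeta_1\Big]dh .
\end{equation}
The main term is $A=\E_1[\one_{\{N=1\}}f(Y_1)|\zeta_1]$. By \eqref{one} it equals
$e^{-\tau}F_0\one_{\{\tau>0\}}$, where $F_0$ is the one-turn average. Lemma \ref{fourier}
$ii)$ gives
\begin{equation}\label{main}
\|A\|^2_{L^2(Q_1)}=\E_1[\one_{\{N=1\}}e^{-\tau}F_0^2]\asymp\Delta\|f\|_{(\Delta)}^2 .
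\end{equation}
We claim that
\begin{equation}\label{rem}
\|q_\lambda-q_{\lambda'}-A\|_{L^2(Q_1)}\le C\Delta\|f\|_{(\Delta)} .
\end{equation}

Given the turning times, the state at the start of each leg has law $m$. Also
$D\le C^{N+1}$. By Jensen's inequality and Lemma \ref{fourier} $i)$, the term of
\eqref{exp} containing the time integral has squared norm at most
\[
\sum_{k\ge0}\Pb_1(N=k)\,C^{k+1}(k+1)^2\Delta^2\|f\|_{(\Delta)}^2\le C\Delta^2\|f\|_{(\Delta)}^2 .
\]

For the other terms fix $N=k$ and $j\le k$. Condition on all the variables of Lemma
\ref{ellipse} except $\varphi$. This fixes $\zeta_1$ and every $Y_i$ with $i\ne j$. Put
$w(\varphi)=D^{(j)}-\one_{\{k=1\}}$. Then $|w|\le\kappa_k$, where $\kappa_1=C\Delta$ and
$\kappa_k=C^k$ for $k\ge2$. We must bound
\[
I=\frac1{2\pi}\int_0^{2\pi}f(Y_j)w(\varphi)\,d\varphi .
\]
If $f\ge0$, then $|I|\le\kappa_kF_0$.

In the H\"older case, $Y_j$ moves with speed at most $\Delta/2$ as $\varphi$ varies. The
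integral of a function $g$ over a segment $[x,y]$ is $|y-x|\int_0^1g(x+z(y-x))dz$. Hence
the exponent in $D^{(j)}$ is $\alpha$-H\"older in $\varphi$ with constant $C\Delta$, and $w$
has $\alpha$-H\"older norm at most $C\kappa_k$. Choose $1/2<s<\alpha$. The embedding
$C^\alpha\subset H^s$ on the circle and the Cauchy--Schwarz inequality give
\[
I^2\le C\kappa_k^2\sum_l(1+|l|)^{-2s}|F_l|^2 .
\]
In both cases Lemma \ref{fourier} $ii)$ yields
$\E_1[I^2|N=k]\le Ck\kappa_k^2\|f\|_{(\Delta)}^2$. By the inequalities of Jensen and
Minkowski, the total norm of these terms is at most
\[
C\sum_{k\ge1}\Pb_1(N=k)^{1/2}k^{3/2}\kappa_k\|f\|_{(\Delta)}\le C\Delta\|f\|_{(\Delta)} .
\]
This proves \eqref{rem}.

Relations \eqref{equiv}, \eqref{main} and \eqref{rem} give the upper bound of the
theorem. They also give the lower bound for $\Delta\le\Delta_1$, where $\Delta_1>0$ is a
small constant. For $\Delta>\Delta_1$ we use the transitions $(x,\Delta v)$ with no turn.
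On this set $Q_1=e^{-\Delta}m$ and $q_\lambda=\exp(\Delta-X_\Delta\lambda)$. Consequently
\[
\|q_\lambda-q_{\lambda'}\|_{L^2(Q_1)}^2\ge c\|X_\Delta f\|^2_{L^2(m)}
\ge c\Delta_1\Delta\|f\|_{(\Delta)}^2 .
\]
\epf

For the trajectory no frequency is damped, and no regularity is needed. Put
$T_0=6+5\Delta_0$.

\begin{theorem}\label{traj}
For all $\lambda,\lambda'\in\Lambda$, $\Delta\le\Delta_0$ and $T=n\Delta\ge T_0$,
\[
cT\|\lambda-\lambda'\|_2^2\le-2\log\rho(\Pb^n_\lambda,\Pb^n_{\lambda'})
\le\KL(\Pb^n_\lambda,\Pb^n_{\lambda'})\le a^{-1}T\|\lambda-\lambda'\|_2^2 .
\]
\end{theorem}

\pf The middle inequality is Jensen's. By \eqref{D} and stationarity, the divergence
for the complete path is $T\int\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}dx$, which
gives the last one. We prove the first in three steps, with $f=\lambda-\lambda'$.

\emph{Step 1: a known initial state.} Let $\Phi(x,v)$ be the value of $H^2$ between the
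laws of $(Z_1,Z_2)$, under $\lambda$ and $\lambda'$, for a flight started at $(x,v)$. We
show that
\begin{equation}\label{Phi}
\int\Phi\,dm\ge c\Delta\|f\|_2^2 .
\end{equation}
The event $Z_1=x+\Delta v$ has probability $\exp(-X_\Delta\lambda)$. Hence
\begin{equation}\label{Phi1}
\int\Phi\,dm\ge c\|X_\Delta f\|^2_{L^2(m)}\ge c\Delta^2\|f\|_{(\Delta)}^2 .
\end{equation}
Next consider the observations of the form
\[
Z_1=x+sv+(\Delta-s)v',\qquad Z_2=Z_1+\Delta v',\qquad 0<s<\Delta,\quad v'\ne v .
\]
They determine $(s,v')$. Almost surely they arise only from one turn in the first
interval and none in the second. Indeed, if the first interval contains two or more
turns, condition on everything except one intermediate direction. Then $Z_1$ is
uniform on a circle, which meets the prescribed segment in at most two points.

With $y=x+sv$, the density of these observations with respect to $ds\,\sigma(dv')$ is
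therefore
\[
\lambda(y)\exp\{-X_s\lambda(x,v)-X_{2\Delta-s}\lambda(y,v')\}.
\]
It lies between two positive constants, so
\[
\Phi(x,v)\ge c\int_0^\Delta\!\!\int\Big(\log\frac{\lambda(y)}{\lambda'(y)}
-X_sf(x,v)-X_{2\Delta-s}f(y,v')\Big)^2\sigma(dv')\,ds .
\]
If $(x,v)$ has law $m$, so does $(y,v')$. Lemma \ref{fourier} $i)$ gives
$\int\Phi\,dm\ge c\Delta\|f\|_2^2-C\Delta^3\|f\|_{(\Delta)}^2$. Together with \eqref{Phi1},
this proves \eqref{Phi}.

\emph{Step 2: intervals with no turn.} Let $\mathcal F_i$ be generated by
$Z_0,\dots,Z_i$, and put
\[
G_i=\Big(\frac{d\Pb^i_\lambda}{d\Pb^i_1}\frac{d\Pb^i_{\lambda'}}{d\Pb^i_1}\Big)^{1/2},\qquad
\rho_i=\E_1G_i,\qquad B_i=\{|Z_i-Z_{i-1}|=\Delta\}.
\]
Then $G_i$ is a $\Pb_1$-supermartingale and $\rho_n$ is the affinity to be bounded. On
$B_i$ the state $U_i$ is observed. Hence on $B_i$, for every rate, the conditional law
of the future given $\mathcal F_i$ is that of a flight started at $U_i$. It follows that
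\begin{equation}\label{drop}
\rho_i-\rho_{i+2}\ge\E_1[G_i\one_{B_i}\Phi(U_i)].
\end{equation}
Under both rates, $B_j$ has conditional probability at least $p=e^{-b\Delta_0}$ given
$\mathcal F_{j-1}$. The Cauchy--Schwarz inequality gives
$\E_1[G_j\one_{B_j^c}]\le(1-p)\rho_{j-1}$, that is,
\begin{equation}\label{ball}
\E_1[G_j\one_{B_j}]\ge\rho_j-(1-p)\rho_{j-1}.
\end{equation}

\emph{Step 3: iteration.} Let $\ell=\lceil2/\Delta\rceil$, $j\ge1$ and
$j+\ell<i<j+3\ell$. On $B_j$ we restart the flight at $U_j$, for a time
$t=(i-j)\Delta\le T_0$. By the Cauchy--Schwarz inequality, $G_i/G_j$ is at least the
conditional mean of $\sqrt{D_\lambda D_{\lambda'}}$ given the observations, the densities
being those of the restarted flight. Moreover
\[
\sqrt{D_\lambda D_{\lambda'}}\ge e^{-bt/2}D_{\sqrt{\lambda\lambda'}} .
\]
Apply Lemma \ref{doeblin} to the rate $\sqrt{\lambda\lambda'}$ at time $t-\Delta\ge2$, and
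then require no turn in the last interval. Since free motion preserves $m$, we get
\[
\E_1[G_i\one_{B_i}\Phi(U_i)]\ge c\,\E_1[G_j\one_{B_j}]\int\Phi\,dm .
\]
Now sum \eqref{drop} over the $\ell$ values $i=j+\ell+1,j+\ell+3,\dots,j+3\ell-1$, and
use \eqref{Phi} and \eqref{ball}. With $\varepsilon=c\|f\|_2^2$, and $c$ so small that
$\varepsilon\le1$, we find
\[
\rho_{j+3\ell+1}\le\rho_j-\varepsilon\{\rho_j-(1-p)\rho_{j-1}\}\le(1-\varepsilon p)\rho_{j-1}.
\]
Since $(3\ell+2)\Delta\le T_0$, iteration gives
$\rho_n\le(1-\varepsilon p)^{\lfloor T/T_0\rfloor}$. \epf

{\bf Remark 3.1} For constant $f$ we have $\|f\|_{(\Delta)}=\|f\|_2$. This is why the two
experiments give the same order of error in the homogeneous model.

\section{Minimax estimation of a smooth rate and of an edge}

Our estimators maximize the likelihood of the experiment at hand over a finite set.
The following lemma is a form of the standard argument of Le Cam (1973) and Birg\'e
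(1983).

\begin{lemma}\label{net}
Let $(P_\mu)$ be equivalent laws indexed by a finite metric space $(\mathcal N,d)$, with
$\rho(P_\mu,P_{\mu'})\le e^{-d(\mu,\mu')^2}$. Let $r_0\ge1$, and suppose that for $r\ge r_0$
every ball of radius $2r$ has at most $e^{r^2/2}$ points. If
$\int(dP/dP_\mu)^2dP_\mu\le e^{Ar_0^2}$ for some $\mu\in\mathcal N$, then the maximum
likelihood estimator over $\mathcal N$ satisfies $\E_P\,d(\hat\mu,\mu)^2\le C_Ar_0^2$.
\end{lemma}

\pf We have $P_\mu(\hat\mu=\mu')\le\rho(P_\mu,P_{\mu'})$. Summing over dyadic shells gives,
for $r\ge r_0$,
\[
P_\mu(d(\hat\mu,\mu)>r)\le\sum_{j\ge0}e^{-4^jr^2/2}\le2e^{-r^2/2}.
\]
By the Cauchy--Schwarz inequality, the $P$-probability of this event is at most
$\sqrt2\,e^{Ar_0^2/2-r^2/4}$. It remains to integrate the tail. \epf

Let $\Lambda_\beta$ be the set of $\lambda\in\Lambda$ with $\beta$-H\"older norm at most $M$,
where $M>b$.

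\begin{theorem}\label{smooth}
Let $\beta>1/2$, $\Delta\le\Delta_0$ and $T\ge T_0$. The minimax risk
$\inf_{\hat\lambda}\sup_{\lambda\in\Lambda_\beta}\E\|\hat\lambda-\lambda\|_2^2$ is of order
\[
T^{-\frac{2\beta}{2\beta+2}}\quad\text{under }\Pb^n_\lambda,\qquad\qquad
T^{-\frac{2\beta}{2\beta+2}}+n^{-\frac{2\beta}{2\beta+3}}\quad\text{under }Q_\lambda^{\otimes n}.
\]
\end{theorem}

\pf Choose an integer $K\ge1$ with $K^{2\beta+2}\asymp T$ in the first experiment, and
$K^{2\beta+2}(1+\Delta K)\asymp T$ in the second. In both cases the claimed order is
$K^{-2\beta}$.

\emph{Lower bounds.} Let $|f|\le1$ be supported in a square of side $1/K$. Using
$|\hat f(\omega)|\le K^{-2}$ for $|\omega|\le K$ and Parseval's identity for $|\omega|>K$, we
get
\begin{equation}\label{bump}
\|f\|_{(\Delta)}^2\le\frac{CK^{-2}}{1+\Delta K}.
\end{equation}
Divide $\mathbb T$ into $K^2$ squares. In each square either add, or do not add, to the
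constant $(a+b)/2$ a rescaled copy of a fixed smooth non-negative bump, with height
$cK^{-\beta}$. For small $c$ all these rates lie in $\Lambda_\beta$. Two of them which differ
in one square are ordered, and their squared $L^2$ distance is of order
$K^{-2\beta-2}$. Their Kullback--Leibler divergence is bounded: in the first experiment
by Theorem \ref{traj}, and in the second by Theorem \ref{pairs}, \eqref{equiv} and
\eqref{bump}. By Assouad's lemma the risk is at least $cK^2K^{-2\beta-2}$.

\emph{Upper bound for the trajectory.} By the Kolmogorov--Tikhomirov entropy bound,
$\Lambda_\beta$ contains a $K^{-\beta}$-net $\mathcal N$ for the supremum norm with at most
$e^{CK^2}$ points. By Theorem \ref{traj} we may take $d=c\sqrt T\|\cdot\|_2$ and $r_0=CK$ in
Lemma \ref{net}. If $\mu$ is a point of the net nearest to $\lambda$, then on $[0,T]$
\[
\frac{D_\lambda^2}{D_\mu}=D_{\lambda^2/\mu}\exp\int_0^T\frac{(\lambda-\mu)^2}{\mu}(Z(s))\,ds
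\le D_{\lambda^2/\mu}\,e^{CK^2}.
\]
The second moment condition thus holds for the complete path, and hence for the
observations. The risk is at most $CK^2/T+CK^{-2\beta}\le CK^{-2\beta}$.

\emph{Upper bound for independent transitions.} We may suppose $K$ large, since
otherwise a constant estimator suffices. Put $\alpha=\min(\beta,1)$. Let $\mathcal S$ be the
set of trigonometric polynomials with frequencies in $[-2K,2K]^2$, values in $[a/2,2b]$
and $\alpha$-H\"older norm at most $CM$. The de la Vall\'ee Poussin mean $\lambda_K$ of
$\lambda$ belongs to $\mathcal S$. It has the same coefficients as $\lambda$ in $[-K,K]^2$,
and $\|\lambda-\lambda_K\|_\infty\le CK^{-\beta}$.

Take $d=c\sqrt T\|\cdot\|_{(\Delta)}$. Then
\[
d(\lambda,\lambda_K)^2\le\frac{CTK^{-2\beta}}{1+\Delta K}\le CK^2 .
\]
Let $\mathcal N$ be a maximal $K$-separated subset of $\mathcal S$, and choose
$\mu\in\mathcal N$ with $d(\mu,\lambda_K)\le K$. Comparing volumes in dimension at most $CK^2$,
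we see that a ball of radius $2r$ contains at most $(1+4r/K)^{CK^2}$ points of
$\mathcal N$. This is at most $e^{r^2/2}$ for $r\ge r_0=8CK$. The other hypotheses of Lemma
\ref{net} follow from \eqref{equiv} and Theorem \ref{pairs}, applied with the bounds
$a/2$ and $2b$. Hence $\E\,d(\hat\mu,\lambda_K)^2\le CK^2$. Since $\hat\mu-\lambda_K$ has
frequencies in $[-2K,2K]^2$,
\[
\E\|\hat\mu-\lambda_K\|_2^2\le C(1+\Delta K)K^2/T\le CK^{-2\beta}.
\]
\epf

{\bf Remark 4.1} Without smoothness there is no bound on the loss. Give each of the
$K^2$ squares the value $a$ or $b$ by a fair coin, and let $\lambda,\lambda'$ be two
independent such media. The Efron--Stein inequality, Theorem \ref{pairs} and
\eqref{bump} show that the mean of $\|q_\lambda-q_{\lambda'}\|^2_{L^2(Q_1)}$ is at most $C/K$.
With probability at least $1/2$ the two media differ on at least half of $\mathbb T$. So
there is such a pair with $H^2(Q_\lambda,Q_{\lambda'})\le C/K$. To distinguish them with a
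given small error one needs at least $cK$ independent transitions. By Theorem
\ref{traj}, a trajectory whose length does not depend on $K$ is enough.\medskip

We turn to a model with one parameter. Two media with known rates meet along a line
of unknown position:
\begin{equation}\label{edge}
\lambda_\theta(x)=a+(b-a)\one_{\{0\le x_1<\theta\}},\qquad x\in[0,1)^2,\quad
\theta\in\Theta=[1/4,3/4].
\end{equation}
In subscripts we write $\theta$ for $\lambda_\theta$. We say that the minimax order is
$\varepsilon_n$ if two conditions hold. Every estimator satisfies
$\sup_\theta\Pb(|\hat\theta-\theta|\ge c\varepsilon_n)\ge c$, and some estimator satisfies
$\sup_\theta\Pb(|\hat\theta-\theta|>R\varepsilon_n)\le C/R$ for all $R\ge1$.

\begin{theorem}\label{edgerate}
Let $\Delta\le\Delta_0$ and $T\ge T_0$. In the model \eqref{edge} the minimax order is
$1/T$ under $\Pb_\theta^n$, and
\[
r_n=\{n\log(1+n\Delta^2)\}^{-1/2}
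\]
under $Q_\theta^{\otimes n}$.
\end{theorem}

\pf Let $\delta=|\theta-\theta'|$ and $\Psi(\delta)=\delta^2\log(1+\Delta/\delta)$. The rates
\eqref{edge} are ordered, so Theorem \ref{pairs} gives
\begin{equation}\label{Psi}
H^2(Q_\theta,Q_{\theta'})\asymp\Delta\delta^2
+\sum_{p\ge1}\frac{\Delta\sin^2(\pi p\delta)}{p^2(1+\Delta p)}\asymp\Psi(\delta).
\end{equation}
Indeed, the first term and those with $p\le1/(2\delta)$ have a sum of order
$\delta^2\sum_{0\le p\le1/(2\delta)}\Delta/(1+\Delta p)\asymp\Psi(\delta)$. The remaining terms
contribute at most $C\Delta\delta/(1+\Delta/\delta)\le C\Psi(\delta)$.

The function $\Psi(\delta)/\delta$ is increasing. With $y=n\Delta^2$,
\begin{equation}\label{scale}
n\Psi(r_n)=\frac{\log\big(1+\sqrt{y\log(1+y)}\big)}{\log(1+y)}\asymp1 ,
\end{equation}
because the ratio tends to $1$ as $y\to0$ and to $1/2$ as $y\to\infty$. Also
$\|\lambda_\theta-\lambda_{\theta'}\|_2^2\asymp\delta$. Let $\varepsilon_n$ be $1/T$ or $r_n$,
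according to the experiment; both are bounded for $T\ge T_0$. By Theorem \ref{traj},
\eqref{Psi} and \eqref{scale}, the laws of the data at two parameters at distance
$h\varepsilon_n$ satisfy
\[
\KL\le Ch\quad(h\le1),\qquad\qquad\rho\le e^{-ch}\quad(h\ge1).
\]
The first inequality gives the lower bound, by the two-point method.

For the upper bound, maximize the likelihood over
$\Theta\cap(1/4+\varepsilon_n\mathbb Z)$. Let $\theta^*$ be a grid point within $\varepsilon_n$ of
$\theta$, and let $P,P^*$ be the laws of the data under $\theta,\theta^*$. Summing
affinities, we see that $E=\{|\hat\theta-\theta^*|>R\varepsilon_n\}$ satisfies
$P^*(E)\le Ce^{-cR}$. The inequality $P(E)\log(1/P^*(E))\le\KL(P,P^*)+\log2$ then gives
$P(E)\le C/R$. \epf

\section{Large sample properties of the pseudo-likelihood on the true flight}

From now on $\Delta$ is fixed, and the constants may depend on it. A lower bound for
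independent transitions need not hold for a statistic computed on the true flight,
since negative correlations might reduce its variance. The next theorem shows that,
for sums over transitions, they can gain at most a constant factor.

\begin{theorem}\label{godambe}
Let $\Delta$ be fixed. There are $C$ and $n_0$ such that, for all $n\ge n_0$,
$\lambda,\lambda'\in\Lambda$ and $g\in L^2(Q_1)$, the statistic $S_n=\sum_{i=1}^ng(\zeta_i)$
of the true flight satisfies
\[
(\E_{\lambda'}S_n-\E_\lambda S_n)^2\le C\,nH^2(Q_\lambda,Q_{\lambda'})\,\Var_\lambda S_n .
\]
\end{theorem}

\pf Let $x,x'\in\mathbb T$ be the endpoints of a transition. Let $d_g$ be the distance
in $L^2(Q_\lambda)$ from $g$ to the functions $g_0(x)+g_1(x')$, with
$g_0,g_1\in L^2(\mathbb T)$. Both endpoints are uniform, so the mean of such a function
does not depend on the rate. By \eqref{equiv} and the Cauchy--Schwarz inequality,
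\[
(\E_{\lambda'}S_n-\E_\lambda S_n)^2\le Cn^2H^2(Q_\lambda,Q_{\lambda'})\,d_g^2 .
\]
It remains to prove that $\Var_\lambda S_n\ge cn\,d_g^2$.

Choose $\ell\ge2$ with $\ell\Delta>2$. The projection of $\nu_\Delta^{*\ell}$ on $\mathbb T$
then has a density bounded below. Put $n_0=2\ell+1$. Given $U_0,U_{n_0},U_{2n_0},\dots$,
the successive blocks of $n_0$ transitions are independent. Hence
\begin{equation}\label{block}
\Var_\lambda S_n\ge\lfloor n/n_0\rfloor\,\E_\lambda\{S_{n_0}-\phi(U_0,U_{n_0})\}^2,
\end{equation}
where $\phi$ is the conditional mean of $S_{n_0}$.

Replace each step of the block, except the middle one, by a step whose increment and
final direction are drawn independently from $\nu_\Delta$ and $\sigma$. By Lemma
\ref{doeblin}, the true law of the block dominates $c$ times this modified law. Under
the modified law:
\begin{itemize}
\item the middle transition $\zeta$ has law $Q_\lambda$;
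\item given its endpoints $x,x'$, the first $\ell$ transitions, $\zeta$ and the last $\ell$
transitions are independent, and the laws of the two outer groups depend only on $x$
and on $x'$ respectively;
\item the directions in $U_0$ and $U_{n_0}$ are independent of all the transitions.
\end{itemize}
Let $z,z'\in\mathbb T$ be the first and last positions of the block. The conditional mean
of $S_{n_0}-\phi(U_0,U_{n_0})$ given $(z,\zeta,z')$ therefore has the form
\[
g(\zeta)+A_0(z,x)+A_1(x',z')-\bar\phi(z,z').
\]
The law of $(z,\zeta,z')$ dominates $c\,dz\otimes Q_\lambda\otimes dz'$. In particular, for
almost every $(z,z')$ all four terms are square integrable in $\zeta$, and their sum has
norm at least $d_g$. By Jensen's inequality the expectation in \eqref{block} is at least
$cd_g^2$. \epf

We return to the model \eqref{edge}. For fixed $\Delta$,
\begin{equation}\label{hol}
\Psi(s\delta)\le Cs^{3/2}\Psi(\delta),\qquad 0<s,\delta\le1 .
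\end{equation}
By \eqref{equiv}, \eqref{Psi} and Kolmogorov's criterion, $q_\theta$ has a version which is
continuous in $\theta$. We use this version, and take any measurable maximizer
\[
\hat\theta_n\in\arg\max_{\theta\in\Theta}L_n(\lambda_\theta).
\]

\begin{theorem}\label{pmle}
Let $\Delta$ be fixed and $1/4<\theta<3/4$. Under the true law $\Pb^n_\theta$, for all
$R\ge1$,
\[
\limsup_{n\to\infty}\Pb^n_\theta\big(\sqrt{n\log n}\,|\hat\theta_n-\theta|>R\big)\le CR^{-1/2},
\]
while
\[
\liminf_{n\to\infty}\Pb^n_\theta\big(\sqrt{n\log n}\,|\hat\theta_n-\theta|>c\big)\ge c .
\]
\end{theorem}

\pf By Lemma \ref{doeblin}, the transition operator of $U$ at time $2$ has norm at most
$1-c$ on the centred functions of $L^2(m)$. So the maximal correlations between the past
and the future of $(\zeta_i)$ decrease geometrically with the gap. For a centred
stationary sequence $(g_i)$ with this property, Theorem 1.1 of Shao (1995) gives
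\begin{equation}\label{shao}
\E\Big(\sum_{i\le n}g_i\Big)^2\le Cn\E g_1^2,\qquad
\E\Big(\sum_{i\le n}g_i\Big)^4\le C\{(n\E g_1^2)^2+n\E g_1^4\}.
\end{equation}
Put $\mathcal L_n(\vartheta)=\log\{L_n(\lambda_\vartheta)/L_n(\lambda_\theta)\}$ and
$W_n=\mathcal L_n-\E_\theta\mathcal L_n$. Recall that $c\le q_\vartheta\le C$. From
\eqref{equiv}, \eqref{Psi} and \eqref{shao} we get
\begin{equation}\label{drift}
-\E_\theta\mathcal L_n(\vartheta)\asymp n\Psi(|\vartheta-\theta|),\qquad
\E_\theta\{W_n(\vartheta)-W_n(\vartheta')\}^2\le Cn\Psi(|\vartheta-\vartheta'|).
\end{equation}
Chaining along dyadic grids and using \eqref{hol}, we obtain, for $\delta\le1$,
\begin{equation}\label{chain}
\E_\theta\sup_{|\vartheta-\theta|\le\delta}|W_n(\vartheta)|
\le C\sum_{j\ge0}2^{j/2}\sqrt{n\Psi(2^{-j}\delta)}\le C\sqrt{n\Psi(\delta)} .
\end{equation}

Since $\mathcal L_n(\hat\theta_n)\ge0$, relations \eqref{drift} and \eqref{chain} show that
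the event $\delta/2<|\hat\theta_n-\theta|\le\delta$ has probability at most
$C/\sqrt{n\Psi(\delta)}$. We have $n\Psi(hr_n)\ge ch$ for $h\ge1$, and
$r_n\sim(n\log n)^{-1/2}$. Summing over dyadic values of $\delta$ proves the first claim.

For the second claim fix $h\in(0,1)$ and put $\vartheta_n=\theta+hr_n$. Then
$n\Psi(hr_n)\to h^2/2$. In what follows $n$ is large, and the constants do not depend on
$h$. Apply Theorem \ref{godambe} to $g=\log(q_{\vartheta_n}/q_\theta)$. The means of $g$ under
$Q_{\vartheta_n}$ and $Q_\theta$ differ by the sum of the two Kullback--Leibler divergences,
which is of order $\Psi(hr_n)$. Together with \eqref{drift}, this gives
\begin{equation}\label{var}
\E_\theta W_n(\vartheta_n)^2\asymp h^2,\qquad\E_\theta\mathcal L_n(\vartheta_n)\ge-Ch^2 .
\end{equation}

To bound the fourth moment we return to \eqref{exp}, where now $f$ is a positive
multiple of the indicator of a strip of width $\delta=hr_n$. Bound $D$ and $D^{(j)}$ by
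$C^{N+1}$, and average each $f(Y_j)$ over its angle $\varphi$. Lemma \ref{fourier} $iii)$
yields
\[
\|q_{\vartheta_n}-q_\theta\|_{L^4(Q_1)}\le\sum_{k\ge0}\Pb_1(N=k)^{1/4}C^{k+1}(k+1)^{5/4}\delta^{1/2}
\le C\delta^{1/2}.
\]
Thus $n\E_\theta g(\zeta_1)^4\le Cnr_n^2\to0$, and \eqref{shao} gives
$\E_\theta W_n(\vartheta_n)^4\le Ch^4$.

For a centred variable $W$, H\"older's inequality gives
$2\E W^+=\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}$. The Paley--Zygmund inequality, applied to
$W_n(\vartheta_n)^+$, now provides $c_1>0$ such that
\[
\Pb^n_\theta\big(W_n(\vartheta_n)\ge2c_1h\big)\ge2c_1 .
\]
By \eqref{var} we can fix $h$ so small that $\mathcal L_n(\vartheta_n)\ge c_1h$ on this event.

On the other hand $\mathcal L_n\le W_n$, and $n\Psi(\eta r_n)\le C\eta$ for $\eta\le1$. By
\eqref{chain},
\[
\Pb^n_\theta\Big(\sup_{|\vartheta-\theta|\le\eta r_n}\mathcal L_n(\vartheta)\ge c_1h\Big)
\le\frac{C\sqrt\eta}{c_1h}\le c_1
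\]
for a sufficiently small constant $\eta$. With probability at least $c_1$, therefore, no
maximizer lies within $\eta r_n$ of $\theta$. \epf

{\bf Remark 5.1} By Theorem \ref{edgerate}, the same observations locate the edge with an
error of order $1/n$, and no estimator does better in the minimax sense. In this model
the pseudo-maximum likelihood estimator can thus be improved by a factor of exact
order $\sqrt{n/\log n}$.

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bachoc, F., Bevilacqua, M., Velandia, D. (2019). Composite likelihood estimation for a
Gaussian process under fixed domain asymptotics. arXiv:1807.08988.

Bal, G., Jollivet, A. (2009). Time-dependent angularly averaged inverse transport.
\emph{Inverse Problems} 25.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de
l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

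Carrillo, J. A., Ma, J., Tang, M. (2026). Bridging scales in chemotaxis: scale-uniform
forward stability for run-and-tumble kernel estimation. arXiv:2608.06390.

Ceccarelli, A., Browning, A. P., Baker, R. E. (2025). A likelihood-based Bayesian
inference framework for the calibration of and selection between stochastic
velocity-jump models. arXiv:2505.19292.

Choulli, M., Stefanov, P. (1996). Inverse scattering and inverse boundary value problems
for the linear Boltzmann equation. \emph{Comm. Partial Differential Equations} 21.

Cox, D. R., Reid, N. (2004). A note on pseudolikelihood constructed from marginal
densities. \emph{Biometrika} 91.

De Gregorio, A. (2007). Parametric estimation for planar random flights observed at
discrete times. arXiv:math/0703887.

Harrison, J. U., Baker, R. E. (2018). The impact of temporal sampling resolution on
parameter inference for biological transport models. arXiv:1708.01562.

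Hellmuth, K., Klingenberg, C., Li, Q., Tang, M. (2024). Kinetic chemotaxis tumbling
kernel determined from macroscopic quantities. \emph{SIAM J. Math. Anal.} 56.

Iacus, S. M., Yoshida, N. (2006). Estimation for the discretely observed telegraph
process. arXiv:math/0612784.

Ibragimov, I. A., Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic
Theory}. Springer.

Kolesnik, A. D., Orsingher, E. (2005). A planar random motion with an infinite number of
directions controlled by the damped wave equation. \emph{J. Appl. Probab.} 42.

Korostelev, A. P., Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}.
Springer.

Kutoyants, Yu. A. (1998). \emph{Statistical Inference for Spatial Poisson Processes}.
Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions.
\emph{Ann. Statist.} 1.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements.
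\emph{Ann. Statist.} 52. arXiv:2210.13008.

Othmer, H. G., Dunbar, S. R., Alt, W. (1988). Models of dispersal in biological systems.
\emph{J. Math. Biol.} 26.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences.
\emph{Ann. Probab.} 23.

Stadje, W. (1987). The exact probability distribution of a two-dimensional random walk.
\emph{J. Statist. Phys.} 46.

\end{document}
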